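# Knot resonance in efficient hinging hyperplanes neural networks and the approximation rate with quantile knots

Claude

*Autonomous unpublished manuscript*

**Abstract.** The universal approximation theorem for the efficient hinging hyperplanes (EHH) neural network uses $q$ equally spaced knots in each variable, with which Lipschitz functions are approximated with error $O(q^{-1})$. The training algorithm, however, places the knots at quantiles of the data. In this paper, it is shown that this changes the order of the error. Suppose that the marginal densities are positive, analytic and not all uniform, and that each is shared by two variables, as for the lagged regressors of a stationary system. Then the worst-case uniform error for Lipschitz functions is $q^{-(2m+1)/(3m+1)+o(1)}$ in every dimension $n\ge2$, where $m$ measures the flatness of the densities at their critical points. The exponent is $3/4$ without critical points and $5/7$ for truncated Gaussians. It decreases to $2/3$ as the densities become flatter, although it equals $1$ for uniform densities. The exponent $2/3$ is the exact worst case over all knots of a given mesh size. The results are proved for all Hölder classes, and a change of pre-processing that removes the loss is given.

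## 1 Introduction

A black-box model of a nonlinear dynamic system predicts the next output from a vector of past inputs and outputs. The components of this vector are seldom uniformly distributed, so spline models often place their knots at quantiles of the data. For the basis of multivariate adaptive regression splines [7], this is harmless. Products of univariate hinges span the multilinear splines, which approximate Lipschitz functions with error $O(h)$ on any grid of mesh size $h$.

The adaptive hinging hyperplanes model [14], a descendant of Breiman's hinging hyperplanes [5], replaces the product by a minimum and so obtains a piecewise linear (PWL) function. The EHH neural network of Xu, Tao, Li, Xi, Suykens and Wang [15] arranges such minima in a directed acyclic graph above a fixed set of univariate hinges. Its approximation theorem is proved for equally spaced knots, whereas its training algorithm begins by computing the $q$-quantiles of each variable. This suggests a question: does the network that is trained approximate as well as the network in the theorem?

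We show that it does not, and we determine the loss. For functions of smoothness $s$, equally spaced knots give the error $O(q^{-\min\{2,s\}})$. Under the conditions in the abstract, quantile knots give

$$
q^{-\min\{2,\gamma s\}+o(1)},\qquad \gamma=\frac{2m+1}{3m+1}\in\Big(\frac23,\frac34\Big].
$$

The lower bound holds for every adjacency matrix and all weights, so further training cannot remove it. The cause is a resonance between the knots of two variables. To reproduce certain slow oscillations, the network must also produce a fast oscillation, which accumulates along the diagonal direction.

The rest of the paper has five sections. Section 2 reviews the network and the related spline theory. Section 3 treats arbitrary knots, and Section 4 proves the main theorem on quantile knots. Section 5 draws the consequences for system identification, and Section 6 concludes.

*Notations.* Vectors are bold and sets are calligraphic. We write $\mathcal Q=[0,1]^n$, $\mathbf 1=(1,\dots,1)^T$, $D=\partial_1+\dots+\partial_n$ and $\mathrm e(u)=\exp(2\pi\mathrm iu)$. A *diagonal line* is a line $t\mapsto\mathbf x+t\mathbf 1$, and it carries the measure $dt$. The uniform norm is $\|\cdot\|$. The Hölder norm on $\mathbb R^n$ is $\|\cdot\|_{C^s}$; for integer $s$, the derivatives of order $s-1$ are required to be Lipschitz. The constants in $O$, $\lesssim$ and $\asymp$ may depend on $n$, $s$, $\varepsilon$ and the densities, but not on $q$. Throughout, $n\ge2$, $s>0$, and $q$ is large.

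## 2 Review of the EHH neural network and related spline spaces

For each variable, fix knots $0=\beta_{i0}<\beta_{i1}<\dots<\beta_{iq_i}=1$. They divide $\mathcal Q$ into rectangular cells, whose vertices are called grid points. The largest gap between consecutive knots is denoted by $h$.

The source nodes of the network compute $\max\{0,x_i-\beta_{ik}\}$. Every other node takes the minimum of two earlier nodes that have no variable in common. Each node therefore computes a function

$$
\min_{i\in\mathcal S}\max\{0,x_i-\beta_{ik_i}\},\qquad \emptyset\neq\mathcal S\subseteq\{1,\dots,n\},\quad 0\le k_i<q_i. \tag{1}
$$

Let $\mathcal V$ be the span of the constants and the functions (1). It contains every EHH network on these source nodes, and the fully connected network realizes all of it. We study

$$
E(f)=\inf_{v\in\mathcal V}\ \sup_{\mathcal Q}|f-v|,\qquad E_s=\sup_{\|f\|_{C^s}\le1}E(f).
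$$

When $\beta_{ik}=k/q$ for all $i$, the space $\mathcal V$ consists of all continuous PWL functions on the standard triangulation of the cells. This is the representation of Julián, Desages and Agamennoni [9], on which the theorem in [15] rests. Linear interpolation then gives

$$
E_s\lesssim q^{-\min\{2,s\}}. \tag{2}
$$

For other knots, the creases of the functions (1) no longer form this triangulation. We know of no earlier rate for that case; see [13] for a survey of PWL networks.

The function (1) is a translate of a multivariate truncated power [4], so the closest earlier work is in spline theory. For translates along a lattice, de Boor, DeVore and Ron [3] characterize the approximation order by comparing each frequency with its aliases. Our lower bound is a local version of this comparison that needs no lattice. Ron and Sivakumar [12] determine the order for box splines whose directions need not fit the lattice. For scattered translates of kernels such as surface splines, DeVore and Ron [6] bound the error in terms of the local density of the centres. The behaviour found here is different. The order for very smooth functions is always $h^2$, while grids of comparable density give different orders for rougher functions.

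We use the standard Littlewood–Paley decomposition. If $\|f\|_{C^s}\le1$, then

$$
f=\sum_{R=1,2,4,\dots}f_R,\qquad \|\partial^\alpha f_R\|\le C_\alpha R^{|\alpha|-s}\quad\text{for all }\alpha. \tag{3}
$$

## 3 EHH neural networks with arbitrary knots

### 3.1 Structure of the network space

Upper bounds reduce to approximation by *step functions*, meaning functions that are constant on each cell. Define

$$
\|g\|_*=\sup_{\mathcal I}\Big|\int_{\mathcal I}g\Big|,\qquad E^*(f)=\inf_{g\text{ step}}\|Df-g\|_*, \tag{4}
$$

where $\mathcal I$ runs over the diagonal segments in $\mathcal Q$. Since $\|Dw\|_*\le2\|w\|$, we have $E^*(f)\le E^*(w)+2\|f-w\|$.

The anchored decomposition [10] is $f=f(\mathbf 0)+\sum_{\mathcal S\ne\emptyset}f_{\mathcal S}$, where

$$
f_{\mathcal S}(\mathbf x_{\mathcal S})=\sum_{\mathcal T\subseteq\mathcal S}(-1)^{|\mathcal S\setminus\mathcal T|}f(\mathbf x_{\mathcal T},\mathbf 0).
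$$

**Lemma 1.** *For smooth $f$, we have $E(f)\le\sum_{\mathcal S\neq\emptyset}E^*(f_{\mathcal S})$, where each term is computed in the variables of $\mathcal S$.*

**Proof.** Work in the variables of $\mathcal S$ and put $Ig(\mathbf x)=\int_0^{\min_ix_i}g(\mathbf x-t\mathbf 1)\,dt$. The function $f_{\mathcal S}$ vanishes when one of its variables is zero, so $IDf_{\mathcal S}=f_{\mathcal S}$. The indicators of the orthants $\{x_i\ge\beta_{ik_i},\ i\in\mathcal S\}$ span the step functions, and $I$ maps them to the functions (1). For a step function $g$, it follows that $Ig\in\mathcal V$ and $|f_{\mathcal S}-Ig|\le\|Df_{\mathcal S}-g\|_*$. ∎

Each $f_{\mathcal S}$ inherits the derivative bounds of $f$. Our estimates for $E^*$ hold in any subset of the variables, so they also bound $E$.

Lower bounds use the operator $P=\partial_1\cdots\partial_nD$.

**Lemma 2.** *If $U\in C_c^\infty((0,1)^n)$ vanishes at all grid points, then $\int v\,PU=0$ for all $v\in\mathcal V$.*

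**Proof.** The operator $P$ annihilates every function that omits a variable. If $v$ is a function (1) containing all variables, then $Dv$ is the indicator of an orthant. Hence $Pv$ is a unit mass at a grid point. ∎

### 3.2 Approximation ability

**Theorem 1.** *For any knots, $h^2\lesssim E_s\lesssim h^{\min\{2,\,2s/3\}}$.*

**Proof.** On the $i$-th coordinate axis, every $v\in\mathcal V$ is a linear spline with knots $\beta_{ik}$. Approximating a multiple of $x_i^2$ on the longest gap gives the lower bound.

For the upper bound, let $f$ be smooth and let $G=Df$. On each cell, let $g$ be the value of $G$ at the centre. Then

$$
G-g=\sum_i r_i(x_i)\,\partial_iG+O(h^2\|f\|_{C^3}),
$$

where $r_i(x_i)$ is $x_i$ minus the midpoint of its knot interval. The function $r_i$ has a primitive bounded by $h^2/8$. One integration by parts along a diagonal segment therefore gives $\|r_i\partial_iG\|_*\lesssim h^2\|f\|_{C^3}$. By Lemma 1,

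$$
E(f)\lesssim h^2\|f\|_{C^3}. \tag{5}
$$

After mollification, this settles $s\ge3$. For $s<3$, sum $E(f_R)\lesssim R^{-s}\min\{1,h^2R^3\}$ over the terms of (3). ∎

### 3.3 Resonance between two variables

The next lemma gives a sufficient condition for the frequency $R$ to be out of reach of the network.

**Lemma 3.** *Let $\Psi(\mathbf x)=\Psi_1(x_1)+\Psi_2(x_2)$ be real, smooth, and integer-valued at the grid points. Suppose that on a cube $\mathcal B\subseteq\mathcal Q$ of side $\ell$,*

$$
|\Psi_i'|\lesssim q,\qquad |D\Psi|\asymp R,\qquad |\Psi_i^{(r)}|\le C_rR\,\ell^{1-r}\quad(r\ge2). \tag{6}
$$

*If $R\le q$, $R^3\ell\ge q^2$, and $R\ell\to\infty$ as $q\to\infty$, then $E_s\gtrsim R^{-s}$.*

**Proof.** Let $\mathbf p$ be the gradient of $\Psi$ at the centre of $\mathcal B$. Put $\lambda_i=p_i+C_0R$ for $i\ge2$, and $\lambda_1=-\sum_{i\ge2}\lambda_i$. Let $\theta=\boldsymbol\lambda^T\mathbf x-\Psi$. If the constant $C_0$ is large, (6) gives

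$$
|\partial_i\theta|\asymp R\quad(1\le i\le n),\qquad |D\theta|=|D\Psi|\asymp R\qquad\text{on }\mathcal B.
$$

Let $\psi\ge0$ and $\psi^+$ be fixed bump functions rescaled to the interior of $\mathcal B$, with $\psi^+=1$ on the support of $\psi$. The function

$$
U=\psi\,\mathrm e(\theta)-\psi\,\mathrm e(\boldsymbol\lambda^T\mathbf x)
$$

vanishes at the grid points. For its first term, (6) gives

$$
P(\psi\,\mathrm e(\theta))=\mathrm e(\theta)\big[(2\pi\mathrm i)^{n+1}\psi\,\partial_1\theta\cdots\partial_n\theta\,D\theta+O(R^n/\ell)\big].
$$

For its second term, $\sum_i\lambda_i=0$ gives

$$
P(\psi\,\mathrm e(\boldsymbol\lambda^T\mathbf x))=\mathrm e(\boldsymbol\lambda^T\mathbf x)\,\tilde\psi,\qquad \tilde\psi=\prod_i(\partial_i+2\pi\mathrm i\lambda_i)\,D\psi.
$$

Here $|\tilde\psi|\lesssim q^2R^{n-2}/\ell\le R^{n+1}$ and $|D\tilde\psi|\lesssim R^{n+1}/\ell$. In particular, $\int|PU|\lesssim R^{n+1}\ell^n$.

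Take $f=\psi^+\mathrm e(-\theta)$, so that $\|f\|_{C^s}\lesssim R^s$. The first term of $U$ contributes a quantity of modulus $\asymp R^{n+1}\ell^n$ to $\int f\,PU$. The second contributes $-\int\mathrm e(\Psi)\tilde\psi$. One integration by parts in the direction $\mathbf 1$ shows that this is $O(R^{n+1}\ell^n/(R\ell))$. Therefore

$$
\Big|\int f\,PU\Big|\gtrsim\int|PU|.
$$

Lemma 2 now gives $E(\operatorname{Re}f)+E(\operatorname{Im}f)\gtrsim1$. ∎

**Theorem 2.** *Let the knots be equally spaced in each variable, with $q_2=q+\lceil q^{2/3}\rceil$ and $q_i=q$ for $i\ne2$. Then $E_s\asymp q^{-\min\{2,\,2s/3\}}$.*

**Proof.** Apply Lemma 3 with $\Psi=q_1x_1-q_2x_2$, $\ell=1$ and $R=\lceil q^{2/3}\rceil$, and combine the result with Theorem 1. ∎

Thus the upper bound in Theorem 1 is sharp. A slightly finer spacing in one variable raises the error for Lipschitz functions from order $q^{-1}$ to order $q^{-2/3}$.

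## 4 EHH neural networks with quantile knots

### 4.1 The approximation rate

**Assumption 1.** The probability densities $\rho_1,\dots,\rho_n$ on $[0,1]$ are positive and real analytic on a neighbourhood of $[0,1]$. With $F_i(x)=\int_0^x\rho_i$, the knots satisfy $F_i(\beta_{ik})=k/q$.

**Definition 1.** The *flatness* of a nonconstant analytic density $\rho$ is

$$
\max_{z\in[0,1]}\ \min\{r\ge1:\rho^{(r)}(z)\ne0\}.
$$

The flatness is finite. It is $1$ if $\rho'$ has no zero, and it is $2$ if $\rho'$ has zeros and all of them are simple.

**Theorem 3.** *Let Assumption 1 hold, with at least one nonconstant density. Let $m$ be the largest flatness among the nonconstant densities, and put*

$$
\gamma=\frac{2m+1}{3m+1}. \tag{7}
$$

*(i) For every $\varepsilon>0$, $E_s\lesssim q^{-\min\{2,\gamma s\}+\varepsilon}$.*

*(ii) In all cases, $E_s\gtrsim q^{-\min\{2,\,3s/4\}}$.*

*(iii) If two variables share a density of flatness $m$, then $E_s\gtrsim q^{-\min\{2,\gamma s\}}$.*

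*Hence $E_s=q^{-\min\{2,\gamma s\}+o(1)}$ if $m=1$ or if the condition in (iii) holds.*

**Proof of (ii) and (iii).** Suppose that $a\rho_1(z_1)=b\rho_2(z_2)$ for positive integers $a,b$ and points $z_1,z_2\in[0,1]$. Suppose also that $\rho_1-\rho_1(z_1)$ vanishes to order exactly $d$ at $z_1$, and that $\rho_2-\rho_2(z_2)$ vanishes to order at least $d$ at $z_2$. Put

$$
\Psi=q\big(aF_1(x_1)-bF_2(x_2)\big),\qquad \ell=q^{-1/(3d+1)},\qquad R=q\ell^d.
$$

Then $\Psi$ is an integer at the grid points, $R^3\ell=q^2$, and $R\ell\to\infty$.

Choose a cube of side $\ell$ in $\mathcal Q$ whose $x_2$-interval has $z_2$ as an endpoint, and whose $x_1$-interval is at distance $C_0\ell$ from $z_1$. On this cube,

$$
|\rho_1(x_1)-\rho_1(z_1)|\asymp(C_0\ell)^d,\qquad |\rho_2(x_2)-\rho_2(z_2)|\lesssim\ell^d.
$$

Thus $|D\Psi|\asymp R$ for a large constant $C_0$. Taylor's formula gives the other conditions in (6). Lemma 3 yields $E_s\gtrsim q^{-s(2d+1)/(3d+1)}$, and Theorem 1 yields $E_s\gtrsim q^{-2}$.

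For (iii), number the variables so that $\rho_1=\rho_2$ has flatness $m$. Take $a=b=1$ and $d=m$, and let $z_1=z_2$ attain the flatness.

For (ii), let $\rho_1$ be nonconstant and fix any $z_2$. On an interval where $\rho_1'\neq0$, the ratio $\rho_1/\rho_2(z_2)$ takes a rational value at some point $z_1$. This gives $d=1$. ∎

The remainder of this section proves (i). The proof uses only that each density is constant or has flatness at most $m$, so it applies to every subset of the variables.

Fix an interval $\mathcal J=[-c_0,1+c_0]$ near which all the densities are positive and analytic. Take $c_0>0$ so small that the nonconstant densities have no critical point in $\mathcal J\setminus[0,1]$. Extend each density from $\mathcal J$ to a smooth positive function on $\mathbb R$ that is constant outside a bounded set.

### 4.2 Expansion of the error

With $\{\cdot\}$ denoting the fractional part, put

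$$
\phi_i=\{qF_i(x_i)\}-\tfrac12,\qquad L_{ij}w=\frac{\partial_i\partial_jw}{\rho_i(x_i)\rho_j(x_j)}\quad(i\ne j).
$$

The following lemma reduces the problem to pairs of variables.

**Lemma 4.** *For smooth $w$,*

$$
E^*(w)\lesssim q^{-2}\sum_{i<j}\|\phi_i\phi_j\,DL_{ij}w\|_*+q^{-2}\|w\|_{C^2}+q^{-3}\|Dw\|_{C^3}. \tag{8}
$$

**Proof.** Let $G=Dw$ and $\delta_i=\rho_i^{-1}\partial_i$. On each cell, let $g$ be the value of $G$ at the point where all $\phi_i$ vanish. Taylor's formula in the variables $F_i(x_i)$ gives

$$
g-G=-\frac1q\sum_i\phi_i\delta_iG+\frac1{2q^2}\sum_{i,j}\phi_i\phi_j\delta_i\delta_jG+O(q^{-3}\|G\|_{C^3}).
$$

Let $B$ be bounded and $1$-periodic with mean zero, and let $\tilde B$ be its primitive with mean zero. Then

$$
B(qF_i)\,U=q^{-1}D\big[\tilde B(qF_i)\,U/\rho_i\big]-q^{-1}\tilde B(qF_i)\,D(U/\rho_i).
$$

Using this identity twice and once, respectively, we obtain

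$$
\|\phi_i\delta_iG\|_*\lesssim q^{-1}\|G\|_{C^1}+q^{-2}\|G\|_{C^3},\qquad \|(\phi_i^2-\tfrac1{12})\delta_i^2G\|_*\lesssim q^{-1}\|G\|_{C^3}.
$$

Finally, $\delta_i\delta_jG=D\delta_i\delta_jw+O(\|w\|_{C^2})$. For $i=j$, this gives $\|\delta_i^2G\|_*\lesssim\|w\|_{C^2}$. For $i\neq j$, it gives the first term of (8). ∎

### 4.3 Correction of one pair of variables

Applying (8) to the target itself is not enough, because a resonance can persist along a whole diagonal line. We therefore first add a small correction to the target.

Near a resonance, the slowly varying part of $\phi_1\phi_2$ is a periodic function of a single phase. A copy of $L_{12}w$, moved along the diagonal by a whole number of periods and given the opposite sign, cancels the accumulated error. Since the density is not constant, the displacement changes quickly from one diagonal line to the next. The copy thus oscillates rapidly and is close to the mixed derivative of a small function. This gain from shearing is analogous to the Orr mechanism in fluid mechanics; see [1].

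Fix $0<\varepsilon<1/10$ and put

$$
K=q^\varepsilon,\quad K^3\le R\le q^\gamma/K,\quad T=R^{2m/(2m+1)},\quad A=R/T,\quad \Lambda_0=q/\sqrt T. \tag{9}
$$

Here $R$ is the frequency of the target, and $T$ is the size we aim at for the norms in the first sum of (8). Since $\gamma\le3/4$,

$$
K^2\le R^{2/3}\le T\le R\le\Lambda_0,\qquad AR\le qK^{-4/3},\qquad R(\Lambda_0/q)^{1/m}=T. \tag{10}
$$

For $1\le\Omega\le\Lambda$, we write $U\in\mathcal U(M;\Omega,\Lambda)$ if

$$
|D^r\partial^\alpha U|\le C_{r,\alpha}\,M\,\Omega^r\Lambda^{|\alpha|}\quad\text{for all }r,\alpha,
$$

with constants independent of $q$, $R$ and the other running parameters. Thus $M$ is the amplitude, $\Omega$ is the frequency along the diagonal, and $\Lambda$ is the frequency in all directions.

**Lemma 5.** *Let $\Lambda_0\le\Lambda\le q^2$ and $H\in\mathcal U(1;R,\Lambda)$. Fix a pair of variables, say $x_1,x_2$. There are functions $H^\sharp$ and $w$ such that*

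*(a) $\|\phi_1\phi_2\,D(H-H^\sharp)\|_*\lesssim K^5T\Lambda/\Lambda_0$;*

*(b) $w\in\mathcal U((K\Lambda)^{-2}\log q;R,K\Lambda)$;*

*(c) $L_{12}w+H^\sharp$, and $L_{ij}w$ for every other pair, belong to $\mathcal U(K^{-1}\log q;R,K\Lambda)$.*

**Proof.** Unless both densities are constant, number the two variables so that $\rho_1$ is nonconstant.

*Step 1: reduction to one diagonal frequency.* Let $\eta\ge0$ be smooth, even and supported in $[-1,1]$, with integral $1$. Put

$$
S_\Omega H(\mathbf x)=\int\eta(u)H(\mathbf x+u\mathbf 1/\Omega)\,du.
$$

Let $\Omega$ run over $T,2T,4T,\dots$, up to the last value $\bar\Omega\le R$. Then

$$
H=S_TH+\sum_{\Omega<\bar\Omega}(S_{2\Omega}-S_\Omega)H+(H-S_{\bar\Omega}H).
$$

The first term satisfies $\|DS_TH\|\lesssim T$ and needs no correction. The kernels of the other terms have vanishing moments of orders $0$ and $1$, so they have compactly supported second primitives. Each of these terms is therefore $D^2W$ with $W\in\mathcal U(\Omega^{-2};\Omega,\Lambda)$. For the last term, this uses $\bar\Omega\asymp R$.

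There are $O(\log q)$ terms. It is thus enough to treat $H=D^2W$ for one $\Omega\in[T,R]$, to prove (b) and (c) without the logarithm, and to bound the left side of (a) by $O(KR\ell\log^4q)$. Here

$$
\ell=K^3(\Lambda/q)^{1/m},\qquad\text{so that}\qquad K^3T\le R\ell\le K^3T\Lambda/\Lambda_0
$$

by (10). We also put $\Omega_1=\Omega/K$ and $\Theta=\Lambda/\Omega_1$. Both are at least $K$.

*Step 2: three facts about the phases.* For nonzero integers with $|a|,|b|\le A$, let

$$
\Psi_{ab}=q\big(aF_1(x_1)-bF_2(x_2)\big),\qquad \omega_{ab}=D\Psi_{ab}=q\big(a\rho_1(x_1)-b\rho_2(x_2)\big).
$$

We omit the subscripts when the pair is fixed. Call $(a,b)$ *primitive* if $a$ and $b$ are positive and coprime. Subsets of the $(x_1,x_2)$-plane are identified with the cylinders over them.

(F1) *For fixed $C$, at most one primitive pair satisfies $|\omega_{ab}(\mathbf x)|\le CK\Omega$ at a given point, and such a pair has $a\asymp b$.*

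Indeed, for two such pairs, the identity $b'\omega_{ab}-b\omega_{a'b'}=q\rho_1(ab'-a'b)$ would give $q\lesssim AKR$, contrary to (10). The second claim follows from $K\Omega\le q^{3/4}$.

(F2) *A subset of $\mathcal J^2$ defined by comparing $|\omega|$ and $|\rho_1'(x_1)|$ with boundedly many constants meets each diagonal line in $O(1)$ intervals.*

We use Gabrielov's theorem: the fibres of a compact semianalytic set under a linear projection have a bounded number of connected components ([8]; see also [2, Theorem 3.14]). Apply it to

$$
\{(\mathbf c,y,t):\ |\mathbf c|=1,\ \ t,t+y\in\mathcal J,\ \ c_1\rho_1(t)+c_2\rho_2(t+y)+c_3\rho_1'(t)+c_4=0\},
$$

projected to $(\mathbf c,y)$. By analyticity, each equation $\omega=\text{const}$ or $\rho_1'=\text{const}$ on a diagonal line in $\mathcal J^2$ holds identically or has $O(1)$ solutions.

(F3) *Let $\mu\ge1$ and $\Omega'\ge K$. If $|\omega|\lesssim\mu$ on a diagonal segment of length at least $1/\Omega'$, then $|D^r\omega|\le C_r\mu\,\Omega'^{\,r}$ on it.*

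On an interval of length $d$, the interpolation inequality $\|p^{(r)}\|\le C(d^{-r}\|p\|+d^{j-r}\|p^{(j)}\|)$ holds for $j>r$. Take $d=1/\Omega'$ and $j=r+\lceil2/\varepsilon\rceil$, and use $|D^j\omega|\le C_jqA\le C_jq^2$.

*Step 3: the displacement.* Let $(a,b)$ be primitive, and let $\mu$ and $\kappa$ be integer powers of $2$. Put

$$
\mathcal X=\{\mathbf x\in\mathcal J^2:\ \mu\le|\omega|<2\mu,\ \ \kappa\le|\rho_1'(x_1)|<2\kappa\},\qquad \tau=\frac{\Theta\mu}{qa\kappa}.
$$

Call $(a,b,\mu,\kappa)$ a *piece* if

$$
Ta\le\mu\le2K\Omega,\qquad \tau\le\ell,\qquad \mathcal X\neq\emptyset. \tag{11}
$$

For a piece, $a\asymp b$ and $q^{-O(1)}\le\kappa\lesssim1$. Each primitive pair therefore has $O(\log^2q)$ pieces. From $q/\Lambda\le\sqrt T$ and (10), we get

$$
\frac{qa}{\Lambda}\le\frac{Ta}{K}\le\frac\mu K,\qquad \tau\Omega_1\gtrsim K,\qquad \mu\tau\gtrsim\frac{KT^{3/2}}{R}\ge K. \tag{12}
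$$

Trim $\mathcal X$ to $\mathcal G=\{\mathbf x:\ \mathbf x+u\mathbf 1\in\mathcal X\text{ for }|u|\le10\tau\}$. With $\mathbf e_2$ the second coordinate vector, define

$$
\chi(\mathbf x)=\iint\eta(u)\eta(y)\,1_{\mathcal G}(\mathbf x')\,du\,dy,\qquad \mathbf x'=\mathbf x+\frac{u\mathbf 1}{\Omega_1}+\frac{y\mathbf e_2}{\Lambda}. \tag{13}
$$

Then $\chi\in\mathcal U(1;\Omega_1,\Lambda)$. By (F2), its total variation on every diagonal line is $O(1)$.

Let $\mathcal N$ be the open set of points $\mathbf x$ with $\mathbf x'\in\mathcal G$ for some $|u|,|y|<2$. It contains the support of $\chi$. By (12), the shift in the direction $\mathbf e_2$ changes $\omega$ by $O(\mu/K)$, and the shift in the direction $\mathbf 1$ has length $O(\tau/K)$. Hence, for $\mathbf x\in\mathcal N$ and $|t|\le9\tau$,

$$
\mu/2\le|\omega(\mathbf x+t\mathbf 1)|\le3\mu,\qquad \kappa\le|\rho_1'(x_1+t)|\le2\kappa. \tag{14}
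$$

Together with (F1), this shows that each point lies in $O(1)$ of the sets $\mathcal N$.

On $\mathcal N$, define $\sigma$ and $\Phi$ by

$$
\Phi(\mathbf x)=\mathbf x+\sigma(\mathbf x)\mathbf 1,\qquad |\Psi(\Phi(\mathbf x))-\Psi(\mathbf x)|=\lceil\mu\tau\rceil,\qquad \tau/3\le\sigma\le4\tau.
$$

By (12) and (14), $\sigma$ exists, is unique and is smooth. It depends only on $x_1$ and $x_2$. Differentiation gives

$$
1+D\sigma=\frac{\omega}{\omega\circ\Phi},\qquad \partial_1\sigma=-\frac{qa\,[\rho_1(x_1+\sigma)-\rho_1(x_1)]}{\omega\circ\Phi}. \tag{15}
$$

Thus $|D\sigma|\lesssim1$ and $|\partial_1\sigma|\asymp qa\kappa\tau/\mu=\Theta$. As $\partial_2\sigma=D\sigma-\partial_1\sigma$, we also have $|\partial_2\sigma|\asymp\Theta$.

We claim that on $\mathcal N$,

$$
D\sigma\in\mathcal U(1;\Omega_1,\Lambda),\qquad \partial_1\sigma,\ \partial_2\sigma\in\mathcal U(\Theta;\Omega_1,\Lambda). \tag{16}
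$$

To prove this, use the coordinates $t=\Omega_1x_1$ and $z=\Lambda(x_2-x_1)$, and put $p(t,z)=\omega/\mu$. On the segments in (14), we have $|p|\asymp1$, and $\partial_t^rp=O(1)$ by (F3). For $l\ge1$, (12) gives

$$
\partial_t^r\partial_z^lp=O\big(qa/(\mu\Lambda^l)\big)=O(\Lambda^{1-l}).
$$

The function $t'=t+\Omega_1\sigma$ locally solves

$$
\Gamma(t,t',z):=\int_t^{t'}p(u,z)\,du=\text{const},\qquad\text{with }|\partial_{t'}\Gamma|\asymp1.
$$

At the solution, every derivative of $\Gamma$ of positive order is bounded:

- A derivative involving $t$ or $t'$ is zero or, up to sign, a value of $p$ or of one of its derivatives.
- The first derivative in $z$ is $-p(t',z)\,\partial_2\sigma/\Theta=O(1)$.
- For $l\ge2$, $|\partial_z^l\Gamma|\lesssim\Omega_1\sigma/\Lambda\lesssim1$. Here $\sigma\lesssim1$, because $\mathcal G\ne\emptyset$ forces $\tau\lesssim1$.

Implicit differentiation now bounds all derivatives of $t'$ of positive order. Since $D\sigma=\partial_tt'-1$ and $\partial_2\sigma=\Theta\,\partial_zt'$, this proves (16).

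*Step 4: the correction, and the proof of (b) and (c).* Summing over all pieces, define

$$
H^\sharp=\sum\chi\,(H\circ\Phi),\qquad w=-\sum\frac{\chi\rho_1\rho_2}{\partial_1\sigma\,\partial_2\sigma}\,(W\circ\Phi). \tag{17}
$$

Consider a product $c\,(U\circ\Phi)$ with $c\in\mathcal U(M_1;\Omega_1,\Lambda)$ and $U\in\mathcal U(M_2;\Omega,\Lambda)$, and call $M_1M_2$ its amplitude. The chain rule gives

$$
\begin{aligned}
D[c\,(U\circ\Phi)]&=c\,(1+D\sigma)\,(DU)\circ\Phi+(Dc)\,U\circ\Phi,\\
\partial_i[c\,(U\circ\Phi)]&=c\,\partial_i\sigma\,(DU)\circ\Phi+(\partial_ic)\,U\circ\Phi+c\,(\partial_iU)\circ\Phi.
\end{aligned} \tag{18}
$$

By (16), each term on the right is again a product of this form. In the first line, the amplitude is multiplied by at most $\Omega$. In the second line, it is multiplied by $\Theta\Omega=K\Lambda$ in the first term and by $\Lambda$ in the other two. That first term is absent for $i\ge3$. By induction, $c\,(U\circ\Phi)\in\mathcal U(M_1M_2;\Omega,K\Lambda)$.

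Each term of $w$ has amplitude $(\Theta\Omega)^{-2}=(K\Lambda)^{-2}$, and the supports have bounded overlap. This proves (b). In the same way, $H^\sharp\in\mathcal U(1;\Omega,K\Lambda)$.

Now apply the second line of (18) twice to compute $\partial_i\partial_jw$ for $i\ne j$. Every resulting term has amplitude at most $K^{-1}$, except the one obtained by taking the first term both times. That term occurs only for $\{i,j\}=\{1,2\}$, and its sum over the pieces is $-\rho_1\rho_2H^\sharp$. This proves (c).

*Step 5: the nonresonant part of (a).* Put $Z=H-H^\sharp$, so that $|D^rZ|\le C_r\Omega^r$. Fix a diagonal segment $\mathcal I\subset\mathcal Q$.

The Fourier partial sums of degree $\lfloor A\rfloor$ of $\{u\}-\frac12$ are uniformly bounded, and their $L^1$ error is $O(A^{-1}\log q)$. Since $\Omega/A\le T$,

$$
\int_{\mathcal I}\phi_1\phi_2\,DZ=\sum_{0<|a|,|b|\le A}\frac1{4\pi^2ab}\int_{\mathcal I}\mathrm e(\Psi_{ab})\,DZ+O(T\log q). \tag{19}
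$$

For a primitive pair, let $\mathcal I_{ab}=\{\mathbf x\in\mathcal I:|\omega_{ab}|<K\Omega\}$. By (F1), these sets are disjoint. Assign the same set to all nonzero multiples of the pair, and assign the empty set to pairs of opposite signs. In every case, $|\omega_{ab}|\ge K\Omega$ on $\mathcal I\setminus\mathcal I_{ab}$.

By (F2), $\mathcal I\setminus\mathcal I_{ab}$ splits into $O(\log q)$ intervals on each of which $|\omega_{ab}|$ varies by at most a factor $2$. An interval shorter than $1/\Omega$ contributes $O(1)$ to the integral. On a longer interval, (F3) applies with $\Omega'=\Omega$. Integrating by parts $r$ times then gives boundary terms $O(1)$ and a remainder $O(\Omega K^{-r})$, which is $O(1)$ for $r\ge1/\varepsilon$. The sets $\mathcal I\setminus\mathcal I_{ab}$ thus contribute $O(\log^3q)$ to (19) in total.

Collecting the multiples of each primitive pair, we are left with

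$$
\sum_{(a,b)\text{ primitive}}\frac1{ab}\int_{\mathcal I_{ab}}B(\Psi)\,DZ,\qquad B(u)=\sum_{0<|j|\le A/\max\{a,b\}}\frac{\mathrm e(ju)}{4\pi^2j^2}.
$$

Both $B$ and $B'$ are uniformly bounded, since $B'$ is a Fourier partial sum of $\{u\}-\frac12$. Integrate by parts once more, with boundary terms $O(1)$. The sets $\mathcal I_{ab}$ are disjoint and $\sum1/(ab)\lesssim\log^2q$, so it remains to prove

$$
\Big|\int_{\mathcal I_{ab}}B'(\Psi)\,\omega Z\Big|\lesssim Ta\,|\mathcal I_{ab}|+KR\ell\log^2q. \tag{20}
$$

*Step 6: the resonant part of (a).* Fix a primitive pair with $\mathcal I_{ab}\neq\emptyset$, so that $a\asymp b$. By (F1) and (14), only the pieces of this pair are present on $\mathcal I_{ab}$. Summing over them,

$$
Z=\sum\chi\,(H-H\circ\Phi)+\Big(1-\sum\chi\Big)H. \tag{21}
$$

For one piece, define on $\mathcal N$

$$
Y(\mathbf x)=\int_0^{\sigma(\mathbf x)}\big(B'(\Psi)\,\omega H\big)(\mathbf x+t\mathbf 1)\,dt.
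$$

Then $|Y|\lesssim\mu\tau\lesssim KR\ell$. Because $\Psi\circ\Phi-\Psi$ is an integer, (15) gives the exact identity

$$
DY=B'(\Psi)\,\omega\,(H\circ\Phi-H).
$$

The piece therefore contributes $-\int_{\mathcal I_{ab}}\chi\,DY$ to the integral in (20). This is $O(KR\ell)$, since $\chi$ has variation $O(1)$ and $\mathcal I_{ab}$ consists of $O(1)$ intervals. Hence the first sum in (21) contributes $O(KR\ell\log^2q)$.

For the last term of (21), the points with $|\omega|<3Ta$ contribute $O(Ta|\mathcal I_{ab}|)$. Let $\mathcal I'$ be the rest of $\mathcal I_{ab}$. If both densities are constant, then $\omega=q(a-b)$ and $\mathcal I'$ is empty. We may thus assume that $\rho_1$ is nonconstant.

The sets $\mathcal G$ of the pair are disjoint. By (13), $1-\sum\chi$ is an average over $(u,y)$ of the indicator that $\mathbf x'$ lies in none of them. Fix $(u,y)$. If $\mathbf x\in\mathcal I'$ has this property, one of three cases occurs.

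1. The point $\mathbf x+u\mathbf 1/\Omega_1$ is not in $\mathcal I'$. By (F2), such $\mathbf x$ have measure $O(1/\Omega_1)$.

2. The point $\mathbf x'$ lies in $\mathcal X\setminus\mathcal G$ for some piece. By (F2), such $\mathbf x$ have measure $O(\tau)$ for each piece, and $O(\ell\log^2q)$ in total.

3. Neither of these holds. Then $\mathbf x'\in\mathcal J^2$. The shift in the direction $\mathbf e_2$ changes $\omega$ by $O(qa/\Lambda)=O(Ta/K)$, so $2Ta\le|\omega(\mathbf x')|\le2K\Omega$. As $\mathbf x'$ belongs to no piece, either $\rho_1'(x_1')=0$ or the condition $\tau\le\ell$ in (11) fails. In both events,
$$
|\rho_1'(x_1')|\le\frac{4K^2\Lambda}{q\ell}=\frac4K\Big(\frac\Lambda q\Big)^{1-1/m}.
$$
For $m=1$, this is impossible. For $m\ge2$, the zeros of $\rho_1'$ in $\mathcal J$ have order at most $m-1$, so such $\mathbf x$ have measure $O((\Lambda/q)^{1/m})=O(\ell)$.

On $\mathcal I'$ we have $|\omega|<K\Omega$. Its contribution is therefore $O(K^2+KR\ell\log^2q)$. This proves (20) and the lemma. ∎

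### 4.4 Error analysis

A correction for one pair disturbs the other pairs. By Lemma 5(c), the disturbance is smaller by a factor of about $K$, while its frequency is larger by $K$. These factors cancel in the bound (a), so the correction can be repeated until the disturbance is negligible.

**Proof of Theorem 3(i).** Let $R$ satisfy (9), and let $U\in\mathcal U(R^{-2};R,R)$. We first show that

$$
E^*(U)\lesssim K^6q^{-2}T. \tag{22}
$$

Put $M_r=(K^{-1}\log q)^r$, $\Lambda_r=K^r\Lambda_0$ and $r_0=\lceil1/\varepsilon\rceil$. Start with $H^0_{ij}=L_{ij}U\in\mathcal U(1;R,\Lambda_0)$.

Suppose that $r<r_0$ and that $H^r_{ij}\in\mathcal U(M_r;R,\Lambda_r)$ for all pairs. Since $\Lambda_r\le q^2$, Lemma 5 applies to $H^r_{ij}/M_r$ and the pair $x_i,x_j$. Multiply its two outputs by $M_r$ and call them $H^{r\sharp}_{ij}$ and $w^r_{ij}$. Define

$$
w^r=\sum_{i<j}w^r_{ij},\qquad H^{r+1}_{ij}=L_{ij}w^r+H^{r\sharp}_{ij}.
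$$

By (c), $H^{r+1}_{ij}\in\mathcal U(M_{r+1};R,\Lambda_{r+1})$. The number of rounds depends only on $\varepsilon$, so the constants remain independent of $q$.

For $w=U+\sum_{r<r_0}w^r$, the sum telescopes:

$$
L_{ij}w=\sum_{r<r_0}\big(H^r_{ij}-H^{r\sharp}_{ij}\big)+H^{r_0}_{ij}.
$$

Note that $M_r\Lambda_r=\Lambda_0\log^rq$ and $RM_{r_0}\le\log^{r_0}q$. Up to a fixed power of $\log q$, parts (a) and (b) of Lemma 5 and (10) give

$$
\begin{aligned}
\|\phi_i\phi_j\,DL_{ij}w\|_*&\lesssim K^5T, & \|w-U\|&\lesssim\Lambda_0^{-2}=q^{-2}T,\\
\|w\|_{C^2}&\lesssim1, & \|Dw\|_{C^3}&\lesssim KR\Lambda_0\le KqT.
\end{aligned}
$$

Lemma 4 and the inequality $E^*(U)\le E^*(w)+2\|w-U\|$ now prove (22).

Let $\|f\|_{C^s}\le1$, and apply (22) to the anchored components of $R^{s-2}f_R$. Since $R^2T=R^{2/\gamma}$, Lemma 1 gives

$$
E(f_R)\lesssim K^6R^{-s}\min\{1,\ q^{-2}R^{2/\gamma}\} \tag{23}
$$

for $R$ in the range (9). For $R<K^3$, (23) follows from (5). For $R>q^\gamma/K$, it follows from $E(f_R)\le\|f_R\|$ and $2/\gamma<3$. Summing (23) over dyadic $R$ yields

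$$
E(f)\lesssim q^{-\min\{2,\gamma s\}+6\varepsilon}\log q.
$$

As $\varepsilon$ is arbitrary, the theorem follows. ∎

**Remark 1.** The functions in the lower bounds depend on $q$, but the loss also occurs for fixed targets. For each $q$, $E$ is a continuous seminorm on $C^s$. In case (iii), the uniform boundedness principle therefore gives, for each $\varepsilon>0$, a single $f\in C^s$ with $\limsup_{q\to\infty}q^{\gamma s+\varepsilon}E(f)=\infty$.

## 5 Consequences for nonlinear dynamic system identification

### 5.1 Lagged regressors

Consider the regression vector

$$
\varphi(k)=[y(k-1),\dots,y(k-n_b),u(k),\dots,u(k-n_a)]^T,\qquad n_b\ge2,\quad n_a\ge1.
$$

If the input and output are stationary, all lags of $y$ have the same marginal distribution, and so do all lags of $u$. Every density is then shared by two variables, so the condition in Theorem 3(iii) holds automatically. Under Assumption 1, the exponent is thus determined for every such model. Table 1 lists some cases, with factors $q^{o(1)}$ omitted.

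**Table 1.** Approximation of Lipschitz functions with quantile knots.

| Marginal densities | $m$ | Worst-case error | Knots per variable for error $\delta$ |
|---|---|---|---|
| Uniform | – | $q^{-1}$ | $\delta^{-1}$ |
| Truncated exponential | 1 | $q^{-3/4}$ | $\delta^{-4/3}$ |
| Truncated Gaussian, mode in $[0,1]$ | 2 | $q^{-5/7}$ | $\delta^{-7/5}$ |
| Proportional to $\exp(-(x-\frac12)^4)$ | 4 | $q^{-9/13}$ | $\delta^{-13/9}$ |

**Remark 2.** The order $q^{-2}$ requires smoothness $s=2$ with equally spaced knots. With quantile knots, the exponent reaches $2$ only at $s=2/\gamma=3-1/(2m+1)$.

### 5.2 A pre-processing that removes the loss

The loss disappears if the affine normalization of each variable is replaced by a PWL one. Coordinatewise maps from nonuniform to uniform partitions have been used in circuit realizations of PWL functions [11]. The following consequence of [9] is recorded for comparison with Theorem 3.

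**Lemma 6.** *Take any knots with $q_i=q$ for all $i$. Let $\hat F_i$ be the linear spline with $\hat F_i(\beta_{ik})=k/q$. Feed the variables $\hat F_i(x_i)$ to the fully connected EHH network with knots $k/q$. Then its error on the unit ball of $C^s$ is $O(h^{\min\{2,s\}})$.*

**Proof.** The change of variables is affine on each cell. It pulls the triangulation of [9] back to a triangulation of $\mathcal Q$ by simplices of diameter at most $\sqrt n\,h$. The network realizes the linear interpolant on this triangulation, whose uniform error is $O(h^{\min\{2,s\}})$ regardless of the shapes of the simplices. ∎

This model is still PWL and has the same number of hidden nodes. Its source nodes become active at the same quantiles as before.

## 6 Conclusions

### 6.1 Conclusions

The approximation rate of the EHH neural network depends on how the knots of different variables fit together, and not only on the mesh size. For Lipschitz functions, the exponent is $1$ for a common uniform spacing and $2/3$ for the worst knots. For quantile knots of stationary lagged regressors with positive analytic marginals, not all uniform, it is $(2m+1)/(3m+1)$. The lower bounds apply to every choice of structure and weights, and a PWL normalization of the inputs restores the exponent $1$.

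### 6.2 Future work

The upper bound in Theorem 3 contains a factor $q^\varepsilon$, which we have not removed. If the flattest nonconstant density has $m\ge2$ and belongs to only one variable, the theorem places the Lipschitz exponent between $\gamma$ and $3/4$ without determining it. Theorem 3 also concerns population quantiles and the uniform norm. Sample quantiles with $q$ growing together with the sample size, the mean square error, and the size of the effect for small $q$ remain to be studied.
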